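\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}

\title{A Simple Proof of the Bivariate FCLT for the Sample Quantile and Measures of Dispersion for Augmented GARCH($p$, $q$) Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
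\noindent
In this paper, we give a short proof of the joint functional central limit theorem of Br\"autigam and Kratz for the sample quantile and the $r$-th absolute centred sample moment of an augmented GARCH($p$, $q$) process, under their original hypotheses. Both estimators are linearised almost surely by monotonicity. For the quantile this takes one variance bound, and for the moment it takes only convexity.

\noindent
The only limit theorems we quote are the ergodic theorem and the functional central limit theorem for martingales. All the required properties of the GARCH process are derived from its defining recursion.

\bigskip
\noindent \emph{2020 AMS classification}: 60F17; 60G10; 62G30; 62M10
\end{abstract}

\section{Introduction and Notation}

The augmented GARCH processes of Duan, \cite{Duan97}, place the models of Engle, \cite{Engle82}, and Bollerslev, \cite{Bollerslev86}, and many of their variants under a single recursion. Functional central limit theorems (FCLT) for powers of such processes were obtained in \cite{Berkes08}, \cite{Hormann08} and \cite{Lee14}. Br\"autigam and Kratz, \cite{BK19}, added a joint FCLT for the sample quantile and the $r$-th absolute centred sample moment, which covers the sample variance and the sample mean absolute deviation (MAD).

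Their proof has four inputs. The first is the Bahadur representation of Wendler, \cite{Wendler11}, which rests on fourth-moment inequalities, an iterated logarithm bound proved by blocking and coupling, and Vervaat's inversion theorem. The second is an expansion of the sample moment, adapted from \cite{BKiid} and \cite{Segers14}, with separate arguments for $r=1$, even $r$ and odd $r>1$. The other two are the near-epoch dependence results of \cite{Lee14} and the multivariate FCLT of \cite{Aue09}. The later extension to functionals of mixing processes, \cite{BK21}, keeps this plan. Another almost sure Bahadur representation for nonlinear time series is Theorem~4 of Wu, \cite{Wu05}. It assumes a globally smooth density, and uses a coupling together with oscillation inequalities for the empirical process of independent variables.

The proof given here needs none of these results. The main observation is that the FCLT does not require a rate in the Bahadur representation. It is enough to count the observations in a short interval next to the quantile with a \emph{relative} error tending to zero. This is a strong law of large numbers, and the count is monotone both in the sample size and in the length of the interval. A variance bound along a sparse grid therefore proves it, with no preliminary rate for the sample quantile. The sample moment is handled for all $r$ at once, because difference quotients of a convex function are monotone.

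The individual devices have known origins. Passing from a subsequence to the whole sequence by monotonicity is the classical argument used by Etemadi, \cite{Etemadi81}; we apply it in two parameters. That variances and monotonicity give a Bahadur representation \emph{in probability} is due to Ghosh, \cite{Ghosh71}; see Appendix~A.4 of \cite{Zhai26} for a recent argument of this kind for time series. Such a representation concerns one sample size at a time, whereas the FCLT needs all sample sizes up to $n$ together. The convexity argument is the usual proof that derivatives of convex functions converge (Section~24 of \cite{Rockafellar70}), and for $r=1$ its conclusion is contained in Lemma~2.1 of \cite{Segers14}. The martingale approximation is Gordin's, \cite{Gordin69}. Our estimates for the truncated volatility follow those of H\"ormann, \cite{Hormann08}, for $p=q=1$, and their transfer to indicators is standard (cf.\ Lemma~3.5 of \cite{Wendler11}). For $p=q=1$, the exponential moment bound we need is a known property of perpetuities, see Theorem~1.6 of \cite{Alsmeyer09}.

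Section~\ref{sec:main} states the theorem and outlines the argument. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:proofs} contains the proofs.

\bigskip
\noindent{\bf\large Notation}

\smallskip
For a strictly stationary sequence $(X_j)$, let $F$ be the distribution function of $X_0$. Let $F_n$ and $\bar X_n$ be the empirical distribution function and the mean of $X_1,\dots,X_n$. Since $p$ and $q$ are the orders of the model, we call the quantile level $\tau\in(0,1)$, and put
\[
\xi=\inf\{x:F(x)\ge\tau\},\qquad q_n(\tau)=\inf\{x:F_n(x)\ge\tau\}=X_{(\lceil n\tau\rceil)},\qquad f=F'(\xi).
\]
For an integer $r\ge1$, the measure of dispersion and its estimator are
\[
m(X,r)=\E|X_0-\E X_0|^r,\qquad \hat m(X,n,r)=\frac1n\sum_{j=1}^n|X_j-\bar X_n|^r .
\]
We write $|\cdot|$ for the euclidean norm, $\|\cdot\|_s$ for the $L_s$-norm and $[x]=\lfloor x+1/2\rfloor$ for the nearest integer. The Skorohod space of $\R^k$-valued paths is $D_k[0,1]$, and $\mathbf W_\Gamma$ is a centred Brownian motion with $\Cov(\mathbf W_\Gamma(s),\mathbf W_\Gamma(t))=\min(s,t)\Gamma$. The constants $C<\infty$ and $\rho\in(0,1)$ may change from line to line.

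\section{The Bivariate FCLT}\label{sec:main}

Let $(\epsilon_t)_{t\in\Z}$ be independent and identically distributed with mean $0$ and variance $1$, and let $\F_t=\sigma(\epsilon_v:v\le t)$. For integers $p\ge1$, $q\ge0$ and measurable functions $g_i,c_j$, the augmented GARCH($p$, $q$) process is $X_t=\sigma_t\epsilon_t$, where $\sigma_t\ge0$ is the strictly stationary solution of
\begin{equation}\label{eq:model}
\Lambda(\sigma_t^2)=\sum_{i=1}^p g_i(\epsilon_{t-i})+\sum_{j=1}^q c_j(\epsilon_{t-j})\Lambda(\sigma_{t-j}^2).
\end{equation}
The process is called \emph{polynomial} if $\Lambda(x)=x^\delta$ with $\delta>0$, and \emph{exponential} if $\Lambda(x)=\log x$. We keep the labels of \cite{BK19} for the conditions on the model:
\begin{align*}
&(M_r) && \E|\epsilon_0|^{2r}<\infty,\\
&(A) && g_i\ge0\text{ and }c_j\ge0\text{ for all }i,j,\\
&(P_s) && \textstyle\sum_{i}\|g_i(\epsilon_0)\|_s<\infty\quad\text{and}\quad\sum_{j}\|c_j(\epsilon_0)\|_s<1,\\
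&(L_r) && \textstyle\E\exp\big(4r\sum_{i}|g_i(\epsilon_0)|^2\big)<\infty\quad\text{and}\quad\sum_{j}|c_j(\epsilon_0)|<1\ \text{ a.s.}
\end{align*}
To describe the limit, set
\[
a=r\E[X_0^{r-1}\sgn(X_0)^r],\qquad
u_j=\Big(X_j,\ \ |X_j|^r-m(X,r),\ \ \frac{\tau-\ind_{(X_j\le\xi)}}{f}\Big)^T,
\]
and let $(U,V,W)^T$ be a centred normal vector with covariance matrix
\begin{equation}\tag{$D$}
\Sigma=\sum_{j\in\Z}\Cov(u_0,u_j).
\end{equation}

\begin{theorem}[bivariate FCLT, \cite{BK19}]\label{thm:main}
Let $r\ge1$ be an integer. Let $X$ be an augmented GARCH($p$, $q$) process satisfying $(M_r)$ and $(A)$, which is either polynomial with $(P_{\max(1,r/\delta)})$ or exponential with $(L_r)$. Suppose that $F$ is twice differentiable at $\xi$ with $f>0$ and, if $r=1$, that $F$ is continuous at $0$. Put $T_0=0$ and
\[
T_n=\begin{pmatrix}q_n(\tau)-\xi\\ \hat m(X,n,r)-m(X,r)\end{pmatrix},\qquad n\ge1 .
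\]
Then the series $(D)$ converges absolutely and, as $n\to\infty$,
\[
\big(\sqrt n\,t\,T_{[nt]}\big)_{t\in[0,1]}\longrightarrow\mathbf W_{\Gamma^{(r)}}\quad\text{in distribution in }D_2[0,1],
\]
where $\Gamma^{(r)}$ is the covariance matrix of $(W,V-aU)^T$, that is,
\begin{align*}
\Gamma^{(r)}_{11}&=\Var(W),\\
\Gamma^{(r)}_{22}&=a^2\Var(U)+\Var(V)-2a\Cov(U,V),\\
\Gamma^{(r)}_{12}&=\Gamma^{(r)}_{21}=\Cov(V,W)-a\Cov(U,W).
\end{align*}
\end{theorem}

\begin{remark}\label{rem:lip}
Twice differentiability at $\xi$ implies that $F'$ exists and is bounded near $\xi$, so that $F$ is Lipschitz in a neighbourhood of $\xi$. This is our only use of the second derivative. Also, we do not require the sum $\sum_j|c_j(\epsilon_0)|$ in $(L_r)$ to be bounded away from $1$.
\end{remark}

Evaluation at $t=1$ gives the central limit theorem.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, $\sqrt n\,T_n$ converges in distribution to $\mathcal N(0,\Gamma^{(r)})$.
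\end{corollary}

\paragraph{Idea of the proof -}
With $S_n=u_1+\dots+u_n$, the two monotonicity arguments show that
\begin{equation}\label{eq:linear}
nT_n=HS_n+o\big(|S_n|+\sqrt n\big)\quad\text{a.s.},\qquad H=\begin{pmatrix}0&0&1\\-a&1&0\end{pmatrix}.
\end{equation}
Because the error may contain $o(|S_n|)$, we never need to know how fast $S_n$ grows. Because \eqref{eq:linear} holds almost surely, it controls all sample sizes together, including those corresponding to $t$ near $0$. It then remains to prove the FCLT for $S_n$, which is a martingale up to a telescoping term.

\section{Examples}\label{sec:examples}

In both examples the conditions on $F$ are those of Theorem~\ref{thm:main}.

\emph{Polynomial GARCH.} The asymmetric power GARCH model has constant $g_i>0$ and $c_j(x)=\alpha_j(|x|-\gamma_jx)^{2\delta}+\beta_j$, with $\alpha_j,\beta_j\ge0$ and $|\gamma_j|\le1$. The theorem applies under $(M_r)$ when $\sum_j\|c_j(\epsilon_0)\|_{\max(1,r/\delta)}<1$. For GARCH($1$, $1$), where $\delta=1$ and $\gamma_1=0$, this reads $\alpha_1+\beta_1<1$ for the sample MAD and $\alpha_1^2\E\epsilon_0^4+2\alpha_1\beta_1+\beta_1^2<1$ for the sample variance.

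\emph{Exponential GARCH.} The EGARCH model has $g_i(x)=\omega/p+\alpha_i(|x|-\E|\epsilon_0|)+\gamma_ix$ and $c_j=\beta_j$. These functions may be negative, so $(A)$ can fail. By Remark~\ref{rem:signs} below, the conclusion of the theorem still holds if $\sum_j|\beta_j|<1$ and $|\epsilon_0|$ has all exponential moments, for instance for Gaussian innovations.

\section{Proofs}\label{sec:proofs}

We begin with the two linearisations, which do not involve the GARCH structure. For $h\ge0$, let $N^+(n,h)$ and $N^-(n,h)$ be the numbers of indices $j\in\{1,\dots,n\}$ with $X_j\in(\xi,\xi+h]$ and with $X_j\in(\xi-h,\xi]$, respectively.

\begin{proposition}\label{prop:quantile}
Let $(X_j)$ be stationary and ergodic, with $F$ differentiable at $\xi$ and $f>0$. Suppose that, for some $b>0$,
\begin{equation}\label{eq:var}
\Var N^\pm(n,h)\le Cn\sqrt h\qquad(n\ge1,\ 0<h\le b).
\end{equation}
Then, with $w_n=(\tau-F_n(\xi))/f$,
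\[
q_n(\tau)-\xi=w_n+o\big(|w_n|+n^{-1/2}\big)\quad\text{a.s.}
\]
\end{proposition}

\begin{proof}
We first show that, with probability one, every real sequence $x_n\to0$ satisfies
\begin{equation}\label{eq:local}
F_n(\xi+x_n)-F_n(\xi)=fx_n+o\big(|x_n|+n^{-1/2}\big).
\end{equation}
We treat $x_n\ge0$ using $N=N^+$; negative terms are treated identically using $N^-$. Put $n_k=k^{18}$ and $h_l=l^{-10}$. Summing over the pairs $l\le k$ with $h_l\le b$, we get from \eqref{eq:var}
\[
\E\sum_{l\le k}\Big(\frac{N(n_k,h_l)-\E N(n_k,h_l)}{n_kh_l}\Big)^2\le C\sum_{k\ge1}\sum_{l=1}^k\frac{l^{15}}{k^{18}}\le C\sum_{k\ge1}\frac1{k^2}<\infty .
\]
So the series under the expectation converges almost surely. Since $\E N(n,h)/(nh)=(F(\xi+h)-F(\xi))/h\to f$ as $h\downarrow0$, it follows that, almost surely,
\begin{equation}\label{eq:grid}
\frac{N(n_k,h_l)}{n_kh_l}\to f\quad\text{as }l\to\infty,\text{ uniformly in }k\ge l .
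\end{equation}
Fix such an outcome and define $k=k(n)$ by $n_k\le n<n_{k+1}$. If $x_n\ge h_k$ and $n$ is large, choose $l\le k$ with $h_l\le x_n<h_{l-1}$. Then
\[
N(n_k,h_l)\le N(n,x_n)\le N(n_{k+1},h_{l-1}).
\]
Here $l\to\infty$, so $n_{k+1}/n_k$ and $h_{l-1}/h_l$ tend to $1$, and both bounds are $(f+o(1))nx_n$ by \eqref{eq:grid}. If $x_n<h_k$, then $fx_n$ and $N(n,x_n)/n\le N(n_{k+1},h_k)/n$ are both $O(h_k)=O(n^{-5/9})$. This proves \eqref{eq:local}.

Now $F(\xi)=\tau$, so $w_n\to0$ a.s.\ by the ergodic theorem. Fix $\eta>0$ and put $e_n=\eta(|w_n|+n^{-1/2})$. Taking $x_n=w_n\pm e_n$ in \eqref{eq:local} gives
\[
F_n(\xi+w_n\pm e_n)=\tau\pm fe_n+o(e_n).
\]
For large $n$ these two values lie strictly on either side of $\tau$, and hence $|q_n(\tau)-\xi-w_n|\le e_n$. As $\eta$ is arbitrary, the result follows.
\end{proof}

\begin{proposition}\label{prop:moment}
Let $(X_j)$ be stationary and ergodic with $\E|X_0|^r<\infty$ and $\E X_0=0$. If $r=1$, assume $\Prob(X_0=0)=0$. Then
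\[
\hat m(X,n,r)=\frac1n\sum_{j=1}^n|X_j|^r-a\bar X_n+o(|\bar X_n|)\quad\text{a.s.}
\]
\end{proposition}

\begin{proof}
Let $\psi_n(x)=\frac1n\sum_{j=1}^n|X_j-x|^r$ and $\psi(x)=\E|X_0-x|^r$. By dominated convergence, $\psi'(0)=-r\E[|X_0|^{r-1}\sgn(X_0)]=-a$. Since $\psi_n$ is convex, whenever $0<|\bar X_n|\le\eta$ we have
\[
\frac{\psi_n(0)-\psi_n(-\eta)}{\eta}\le\frac{\psi_n(\bar X_n)-\psi_n(0)}{\bar X_n}\le\frac{\psi_n(\eta)-\psi_n(0)}{\eta}.
\]
By the ergodic theorem, almost surely $\bar X_n\to0$ and $\psi_n\to\psi$ at every rational point. Letting $n\to\infty$ and then $\eta\downarrow0$ through the rationals gives $\psi_n(\bar X_n)-\psi_n(0)=(-a+o(1))\bar X_n$, which also holds when $\bar X_n=0$.
\end{proof}

The next two lemmas contain all that we need about the model.

\begin{lemma}\label{lem:vol}
Assume $(A)$, together with $(P_{\max(1,r/\delta)})$ in the polynomial case or $(L_r)$ in the exponential case. Then \eqref{eq:model} has a unique strictly stationary solution $\sigma_t$. It is a fixed measurable function of $(\epsilon_{t-1},\epsilon_{t-2},\dots)$, and $\E\sigma_t^{2r}<\infty$. For every $k\ge0$ there is a function $\sigma_{t,k}\ge0$ of $\epsilon_{t-1},\dots,\epsilon_{t-kd}$, where $d=\max(p,q)$, such that
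\begin{equation}\label{eq:vol}
\E|\sigma_t^{2r}-\sigma_{t,k}^{2r}|\le C\rho^k .
\end{equation}
\end{lemma}

\begin{proof}
Add zero functions so that $p=q=d$. Let $s=\max(1,r/\delta)$ in the polynomial case and $s=1$ in the exponential case. In both cases $g_j(\epsilon_0)\in L_s$ and $\sum_j\|c_j(\epsilon_0)\|_s\le\kappa$ for some $\kappa\in(0,1)$. Define
\[
Y_{t,0}=0,\qquad Y_{t,k+1}=\sum_{j=1}^d\big(g_j(\epsilon_{t-j})+c_j(\epsilon_{t-j})Y_{t-j,k}\big).
\]
Then $Y_{t,k}$ is a function of $\epsilon_{t-1},\dots,\epsilon_{t-kd}$ and is nondecreasing in $k$. Independence and Minkowski's inequality give $\|Y_{t,k+1}-Y_{t,k}\|_s\le\kappa^k\|Y_{0,1}\|_s$. Hence $Y_{t,k}\uparrow Y_t$ with $\|Y_t-Y_{t,k}\|_s\le C\kappa^k$, and $\Lambda(\sigma_t^2)=Y_t$ defines a stationary solution. Define $\sigma_{t,k}$ by $\Lambda(\sigma_{t,k}^2)=Y_{t,k}$.

For uniqueness, the difference $\Delta_t$ of the values of $\Lambda(\sigma_t^2)$ for two stationary solutions satisfies $\Delta_t=\sum_jc_j(\epsilon_{t-j})\Delta_{t-j}$. Substituting repeatedly until every index is at most $t-kd$ gives $|\Delta_t|\le\Pi_k\max_{0\le i<d}|\Delta_{t-kd-i}|$. Here $\Pi_k$ is a sum of products $c_{j_1}(\epsilon_{t-j_1})c_{j_2}(\epsilon_{t-j_1-j_2})\cdots$ over distinct index strings of length at least $k$, so $\E\Pi_k\le\kappa^k/(1-\kappa)$. The maximum is bounded in probability, and thus $\Delta_t=0$ a.s.

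\smallskip
\emph{Polynomial case -} With $\theta=r/\delta\le s$, the variable $\sigma_t^{2r}=Y_t^\theta$ is integrable. Subadditivity and concavity of $x\mapsto x^{\theta/s}$, followed by the mean value theorem, give \eqref{eq:vol}:
\[
\E(Y_t^\theta-Y_{t,k}^\theta)\le\big(\|Y_t\|_s^s-\|Y_{t,k}\|_s^s\big)^{\theta/s}\le\big(C\|Y_t-Y_{t,k}\|_s\big)^{\theta/s}.
\]

\emph{Exponential case -} Now $\sigma_t^{2r}=e^{rY_t}$. By $1-e^{-x}\le\sqrt x$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:exp}
\E|e^{rY_t}-e^{rY_{t,k}}|\le\big(r\,\|Y_t-Y_{t,k}\|_1\,\E e^{2rY_t}\big)^{1/2},
\end{equation}
so it suffices to prove $\E e^{2rY_1}<\infty$. We reduce this to a recursion of order one. Put $g=\sum_jg_j$ and $c=\sum_jc_j$, and collect the summands of $Y_{t+1},\dots,Y_{t+d}$ that are already determined at time $t$:
\[
Z_t=\sum_{j=1}^d\ \sum_{v=t-j+1}^{t}\big(g_j(\epsilon_v)+c_j(\epsilon_v)Y_v\big).
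\]
Then $Y_1\le Z_0\le Y_1+\dots+Y_d$ and $Z_t-Z_{t-1}=g(\epsilon_t)-(1-c(\epsilon_t))Y_t$. Summing over $t=1,\dots,d$ yields
\[
Z_d\le BZ_0+Q,\qquad B=\max_{1\le t\le d}c(\epsilon_t),\qquad Q=\sum_{t=1}^dg(\epsilon_t).
\]
The pair $(B,Q)$ is independent of $\F_0$, and $(L_r)$ gives $B<1$ a.s.\ and $\E e^{2rQ}<\infty$. By dominated convergence, $e^{-2rz}\E e^{2r(Bz+Q)}\to0$ as $z\to\infty$. Hence there is a constant $K$ with $\E e^{2r(Bz+Q)}\le\frac12e^{2rz}+K$ for all $z\ge0$. Iteration gives $\E[e^{2rZ_{kd}}\mid\F_0]\le2^{-k}e^{2rZ_0}+2K$, so by stationarity
\[
\E\min(e^{2rZ_0},x)\le\E\min(2^{-k}e^{2rZ_0}+2K,\,x)\qquad(x>0).
\]
Letting $k\to\infty$ and then $x\to\infty$, we obtain $\E e^{2rY_1}\le\E e^{2rZ_0}\le2K$.
\end{proof}

Under the hypotheses of Theorem~\ref{thm:main}, $X$ is therefore stationary and ergodic. Since $\sigma_0$ and $\epsilon_0$ are independent, we also have $\E|X_0|^{2r}<\infty$ and $\E X_0=0$.

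\begin{lemma}\label{lem:forget}
Under the hypotheses of Theorem~\ref{thm:main}, there is $b>0$ such that
\begin{equation}\label{eq:forget}
\big\|\E[\varphi(X_j)\mid\F_0]-\E\varphi(X_j)\big\|_2\le C\rho^j\qquad(j\ge0)
\end{equation}
for $\varphi(x)=x$, for $\varphi(x)=|x|^r$, and for $\varphi(x)=\ind_{(x\le y)}$ uniformly in $|y-\xi|\le b$.
\end{lemma}

\begin{proof}
Put $X_{j,k}=\sigma_{j,k}\epsilon_j$. For $x,y\ge0$ we have $|x-y|^{2r}\le(x^r-y^r)^2\le|x^{2r}-y^{2r}|$. So \eqref{eq:vol} and $(M_r)$ give
\[
\E|X_j-X_{j,k}|^{2r}\le\E\big(|X_j|^r-|X_{j,k}|^r\big)^2\le C\rho^k .
\]
By Remark~\ref{rem:lip}, $F$ is Lipschitz on some interval $[\xi-2b,\xi+2b]$. Hence, for $|y-\xi|\le b$ and all $\eta>0$,
\[
\E\big(\ind_{(X_j\le y)}-\ind_{(X_{j,k}\le y)}\big)^2\le\Prob(|X_j-y|\le\eta)+\Prob(|X_j-X_{j,k}|>\eta)\le C\eta+C\rho^k\eta^{-2r},
\]
and we take $\eta=\rho^{k/(2r+1)}$. In all three cases, then, $\|\varphi(X_j)-\varphi(X_{j,k})\|_2\le C\rho^k$ with a new $\rho$. For $j\ge1$ and $k=\lfloor(j-1)/d\rfloor$, the variable $X_{j,k}$ is independent of $\F_0$, so this norm bounds the left side of \eqref{eq:forget}. The case $j=0$ is covered by enlarging $C$.
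\end{proof}

The last ingredient is the classical martingale FCLT. See Theorem~23.1 of \cite{Billingsley68} for the scalar case. The vector form is a special case of Theorem~7.1.4 of \cite{EthierKurtz86}.

\begin{lemma}[martingale FCLT]\label{lem:mart}
Let $(\zeta_j)$ be a stationary, ergodic and square-integrable sequence of martingale differences in $\R^k$. Then $n^{-1/2}\sum_{j=1}^{\lfloor nt\rfloor}\zeta_j$ converges in distribution in $D_k[0,1]$ to $\mathbf W_{\Cov(\zeta_0)}$.
\end{lemma}

Any identically distributed square-integrable sequence $(z_j)$ satisfies
\begin{equation}\label{eq:max}
\max_{0\le j\le n}|z_j|=o(\sqrt n)\quad\text{a.s.},
\end{equation}
because $\sum_j\Prob(|z_j|^2>\eta j)<\infty$ for every $\eta>0$. In particular, $\lfloor nt\rfloor$ may be replaced by $[nt]$ in Lemma~\ref{lem:mart}.

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
There are four steps.

\smallskip
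\noindent{\sf Step 1: Representation of the sample quantile.}\\
Let $0<h\le b$, and let $I_j$ be the indicator of $X_j\in(\xi,\xi+h]$, or of $X_j\in(\xi-h,\xi]$. Then $\|I_0\|_2\le C\sqrt h$, and Lemma~\ref{lem:forget} gives
\[
|\Cov(I_0,I_j)|\le\|I_0\|_2\,\big\|\E[I_j\mid\F_0]-\E I_j\big\|_2\le C\sqrt h\,\rho^j\qquad(j\ge0).
\]
Summing the covariances gives \eqref{eq:var}. Proposition~\ref{prop:quantile} now yields the first coordinate of \eqref{eq:linear}, since $nw_n$ is the third coordinate of $S_n$.

\smallskip
\noindent{\sf Step 2: Representation of the sample moment.}\\
As $\E X_0=0$, Proposition~\ref{prop:moment} applies. It yields the second coordinate of \eqref{eq:linear}, since $n\bar X_n$ is the first coordinate of $S_n$.

\smallskip
\noindent{\sf Step 3: FCLT for the partial sums.}\\
The $u_j$ are centred and square-integrable, and $\|\E[u_j\mid\F_0]\|_2\le C\rho^j$ by Lemma~\ref{lem:forget}. As in Step~1, the series $(D)$ converges absolutely, and so $\Cov(S_n)/n\to\Sigma$. Define in $L_2$
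\[
z_j=\sum_{i\ge1}\E[u_{j+i}\mid\F_j],\qquad\zeta_j=u_j+z_j-z_{j-1}.
\]
Each $\zeta_j$ is the same function of $(\epsilon_j,\epsilon_{j-1},\dots)$, and $\E[u_j+z_j\mid\F_{j-1}]=z_{j-1}$. Thus $(\zeta_j)$ is a stationary ergodic martingale difference sequence, and
\[
S_n=\zeta_1+\dots+\zeta_n+z_0-z_n .
\]
Since $z_0-z_n$ is bounded in $L_2$, we have $\Cov(\zeta_0)=\lim\Cov(S_n)/n=\Sigma$. By Lemma~\ref{lem:mart} and \eqref{eq:max}, $S_{[nt]}/\sqrt n$ converges in distribution in $D_3[0,1]$ to $\mathbf W_\Sigma$.

\smallskip
\noindent{\sf Step 4: Bivariate FCLT.}\\
By \eqref{eq:linear} and the ergodic theorem, $T_k\to0$ a.s. So, again by \eqref{eq:linear}, for each $\eta>0$ there is an almost surely finite random variable $K_\eta$ with
\[
|kT_k-HS_k|+|T_k|\le K_\eta+\eta\big(|S_k|+\sqrt k\big)\qquad\text{for all }k\ge0 .
\]
As $|nt-[nt]|\le1$, this gives
\[
\sup_{0\le t\le1}\Big|\sqrt n\,t\,T_{[nt]}-\frac{HS_{[nt]}}{\sqrt n}\Big|\le\frac{K_\eta}{\sqrt n}+\eta\Big(1+\max_{k\le n}\frac{|S_k|}{\sqrt n}\Big).
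\]
The maximum is bounded in probability by Step~3, and $\eta$ is arbitrary, so the left side tends to $0$ in probability. Hence $\sqrt n\,t\,T_{[nt]}$ converges in distribution to $H\mathbf W_\Sigma$, a Brownian motion with covariance matrix $H\Sigma H^T=\Gamma^{(r)}$.
\end{proof}

\begin{remark}\label{rem:signs}
In the exponential case, $(A)$ can be dropped, and the first part of $(L_r)$ can be weakened to $\E\exp(2r\sum_i|g_i(\epsilon_0)|)<\infty$. Indeed, let $Y_t^*$ be the solution built from $|g_i|$ and $|c_j|$. The proof of Lemma~\ref{lem:vol} gives $\E e^{2rY_t^*}<\infty$ under the weaker condition. The iterates $Y_{t,k}$ still converge almost surely and at a geometric rate in $L_1$, and $|Y_{t,k}|\le Y_t^*$. So \eqref{eq:exp} holds with $\E e^{2rY_t^*}$ on the right, and uniqueness follows as before with $|c_j|$ in place of $c_j$. No other part of the proof uses these two conditions.
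\end{remark}

\small
\begin{thebibliography}{99}

\bibitem{Alsmeyer09} {\sc Alsmeyer, G., Iksanov, A., and R\"osler, U.} On distributional properties of perpetuities. \emph{J. Theoret. Probab. 22} (2009), 666--682.

\bibitem{Aue09} {\sc Aue, A., H\"ormann, S., Horv\'ath, L., and Reimherr, M.} Break detection in the covariance structure of multivariate time series models. \emph{Ann. Statist. 37} (2009), 4046--4087.

\bibitem{Berkes08} {\sc Berkes, I., H\"ormann, S., and Horv\'ath, L.} The functional central limit theorem for a family of GARCH observations with applications. \emph{Statist. Probab. Lett. 78} (2008), 2725--2730.

\bibitem{Billingsley68} {\sc Billingsley, P.} \emph{Convergence of Probability Measures}. Wiley, 1968.

\bibitem{Bollerslev86} {\sc Bollerslev, T.} Generalized autoregressive conditional heteroskedasticity. \emph{J. Econometrics 31} (1986), 307--327.

\bibitem{BK19} {\sc Br\"autigam, M., and Kratz, M.} Bivariate FCLT for the sample quantile and measures of dispersion for augmented GARCH($p$, $q$) processes. arXiv:1906.09332 (2019).

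\bibitem{BKiid} {\sc Br\"autigam, M., and Kratz, M.} On the dependence between functions of quantile and dispersion estimators. arXiv:1904.11871 (2019).

\bibitem{BK21} {\sc Br\"autigam, M., and Kratz, M.} Joint FCLT for sample quantile and measures of dispersion for functionals of mixing processes. arXiv:2111.07650 (2021).

\bibitem{Duan97} {\sc Duan, J.-C.} Augmented GARCH($p$, $q$) process and its diffusion limit. \emph{J. Econometrics 79} (1997), 97--127.

\bibitem{Engle82} {\sc Engle, R. F.} Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. \emph{Econometrica 50} (1982), 987--1007.

\bibitem{Etemadi81} {\sc Etemadi, N.} An elementary proof of the strong law of large numbers. \emph{Z. Wahrsch. Verw. Gebiete 55} (1981), 119--122.

\bibitem{EthierKurtz86} {\sc Ethier, S. N., and Kurtz, T. G.} \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.

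\bibitem{Ghosh71} {\sc Ghosh, J. K.} A new proof of the Bahadur representation of quantiles and an application. \emph{Ann. Math. Statist. 42} (1971), 1957--1961.

\bibitem{Gordin69} {\sc Gordin, M. I.} The central limit theorem for stationary processes. \emph{Soviet Math. Dokl. 10} (1969), 1174--1176.

\bibitem{Hormann08} {\sc H\"ormann, S.} Augmented GARCH sequences: Dependence structure and asymptotics. \emph{Bernoulli 14} (2008), 543--561.

\bibitem{Lee14} {\sc Lee, O.} Functional central limit theorems for augmented GARCH($p$, $q$) and FIGARCH processes. \emph{J. Korean Statist. Soc. 43} (2014), 393--401.

\bibitem{Rockafellar70} {\sc Rockafellar, R. T.} \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{Segers14} {\sc Segers, J.} On the asymptotic distribution of the mean absolute deviation about the mean. arXiv:1406.4151 (2014).

\bibitem{Wendler11} {\sc Wendler, M.} Bahadur representation for $U$-quantiles of dependent data. \emph{J. Multivariate Anal. 102} (2011), 1064--1079.

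\bibitem{Wu05} {\sc Wu, W. B.} On the Bahadur representation of sample quantiles for dependent sequences. \emph{Ann. Statist. 33} (2005), 1934--1963.

\bibitem{Zhai26} {\sc Zhai, P. S., Cheng, M., and Wu, W. B.} Conformal coverage of time series: Validity and inference. arXiv:2609.33868 (2026).

\end{thebibliography}

\end{document}
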